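Claude

*Autonomous unpublished manuscript*

UDC 519.95

# ON A SHORT PROOF OF THE GENERALIZED PORTRAIT THEOREM

A short proof is given of the theorem of Vapnik and Chervonenkis on the optimal generalized portrait. Two finite sets of vectors are assumed to be separated, not necessarily strictly, by a linear form with a positive threshold. The optimal portrait then exists, is unique, is characterized by its expansion in extreme vectors, and is obtained in the limit from the equilibrium of the learning equations. The proof requires no multiplier rule or separation theorem, and linearly dependent vectors need no special treatment.

## 1. Introduction

In 1964 Vapnik and Chervonenkis [1], developing the method of [2], showed that the best weights of a perceptron are a combination of the training vectors lying exactly on the threshold. Their result consists of three propositions and a statement about the equilibrium of a system of differential equations. It is the original form of the support vector expansion.

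The known proofs fall into two types.

Proofs of the first type find the optimal vector and then look for its coefficients. In [1] this is done by small rotations when the extreme vectors are independent. The dependent case is reached by a perturbation and a passage to the limit, which rests on a continuity property asserted there without proof. The usual modern proof applies the Kuhn–Tucker theorem [3], and hence Farkas' lemma. Written out with Kager's short proof of that lemma [4], it has five steps:

1. A polyhedron has a shortest vector.
2. A variation along the active constraints reduces the question to Farkas' lemma.
3. A finitely generated cone is closed, by minimal representations and convergent subsequences.
4. The cone therefore has a point nearest to a given one.
5. A second variation yields the lemma.

An algebraic proof of Farkas' lemma, such as Bartl's [5], replaces the last three steps by an elimination argument and leaves the first two.

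Proofs of the second type find the coefficients directly, by maximizing a quadratic function on an orthant (see [6, 7]). Here the difficulty is to show that the maximum is attained. Under strict separation compactness suffices, but [1] also allows non-strict separation. Attainment is then taken from the Kuhn–Tucker theorem or from the Frank–Wolfe theorem [8], whose proofs in [8–10] examine the directions in which the feasible set goes to infinity.

The present proof is of the second type. It settles attainment by one observation: *if the boundary of the orthant does not contain a best point, the sign constraints can be dropped altogether.* Existence, expansion and uniqueness then follow from one differentiation and one inequality. The five steps above are replaced by a single maximization, with no sequences, no compactness and no choice of independent vectors. A limit is taken only in Section 5, where the assertion itself concerns a limit.

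Most ingredients are old. Proposition 1 is a special case of the Frank–Wolfe theorem, which was also proved by induction on dimension. Passing to a face when the unconstrained optimum is infeasible is the idea of active-set methods [11], and Dax [12] proved Farkas' lemma by such a method. Inequality (5) is weak duality, and Proposition 3 is a variant of the uniqueness calculation in [1]. Section 5 is the standard regularization argument for monotone problems [13]. What is offered here is the short proof of Proposition 1 and the resulting derivation of the whole theorem. I have not found that proof in print, although so elementary an argument may have been noticed before.

## 2. Images and Acceptable Vectors

Let $Z_1,\dots,Z_n$ be vectors in a real inner product space. The first $l\ge1$ are the images of objects of the given pattern, and the rest are images of other objects. They need not be normalized, distinct or independent. Put

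$$C(\varphi)=\min_{i\le l}(Z_i,\varphi).$$

A unit vector $\varphi$ is *acceptable* if

$$(Z_i,\varphi)\le C(\varphi)\qquad(i>l).\tag{1}$$

It is *optimal* if it maximizes $C$ among acceptable vectors. As in [1], we assume throughout that **some acceptable vector has $C(\varphi)>0$.**

The coefficients $\alpha_i$ and $\beta_k$ of [1] are collected in one vector $\gamma$, belonging to the orthant

$$\Gamma=\{\gamma\in\mathbb R^n:\ \gamma_i\ge0\ \ (i\le l),\quad \gamma_i\le0\ \ (i>l)\}.$$

For $\gamma\in\mathbb R^n$ write

$$P(\gamma)=\sum_i\gamma_iZ_i,\qquad g_i(\gamma)=1-(Z_i,P(\gamma)).$$

An acceptable vector $\varphi$ has an *expansion in extreme vectors* if $C(\varphi)>0$ and

$$\varphi=P(\gamma),\qquad\gamma\in\Gamma,\qquad\gamma_i=0\ \text{ whenever }\ (Z_i,\varphi)\ne C(\varphi).\tag{2}$$

The corresponding conditions with threshold 1 are

$$\gamma\in\Gamma,\qquad g_i(\gamma)\le0\ \ (i\le l),\qquad g_i(\gamma)\ge0\ \ (i>l),\qquad\gamma_ig_i(\gamma)=0\ \ (\text{all }i).\tag{3}$$

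The learning equations, for $\varepsilon>0$, are

$$\frac{d\gamma_i}{dt}=-\varepsilon\gamma_i+f_i(g_i(\gamma)),\tag{4}$$

where $f_i(x)=\max(x,0)$ for $i\le l$ and $f_i(x)=\min(x,0)$ for $i>l$. The numbers (1)–(4) correspond to those of [1].

**Theorem.** *Suppose that some acceptable vector has $C(\varphi)>0$. Then:*

*(a) There is exactly one optimal vector $\varphi_0$. It has an expansion in extreme vectors, and no other acceptable vector has one.*

*(b) Conditions (3) have a solution, and every solution satisfies*

$$P(\gamma)=\frac{\varphi_0}{C(\varphi_0)},\qquad C(\varphi_0)=\Big(\sum_i\gamma_i\Big)^{-1/2}.$$

*(c) For each $\varepsilon>0$, system (4) has exactly one equilibrium. As $\varepsilon\to0$, this equilibrium tends to a solution of (3).*

## 3. Principle of the Proof. Maximum on an Orthant

**Proposition 1.** *A concave polynomial $W$ of degree at most two that is bounded above on a closed orthant $\Gamma\subset\mathbb R^n$ attains its maximum on $\Gamma$.*

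We use induction on $n$, the case $n=0$ being trivial. The boundary of $\Gamma$ consists of $n$ orthants of dimension $n-1$, so $W$ attains a maximum $m$ on the boundary. If $W\le m$ throughout $\Gamma$, we are done.

Otherwise the convex set

$$U=\{\gamma\in\mathbb R^n:\ W(\gamma)>m\}$$

meets $\Gamma$ but not its boundary, and so lies inside $\Gamma$. Hence $W$ is bounded above on all of $\mathbb R^n$. In principal axes $W=\mathrm{const}+\sum_j(b_jt_j-d_jt_j^2)$, and each summand, being bounded above, is either zero or a downward parabola. Thus $W$ attains a maximum on $\mathbb R^n$. The maximum point belongs to $U$, and therefore to $\Gamma$. ∎

## 4. Learning. Existence and Uniqueness of the Portrait

If $\varphi$ is acceptable and $\gamma\in\Gamma$, then $\gamma_iC(\varphi)\le\gamma_i(Z_i,\varphi)$ for every $i$. Summation gives

$$C(\varphi)\sum_i\gamma_i\le(P(\gamma),\varphi).\tag{5}$$

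**Proposition 2.** *Conditions (3) have a solution. For any solution $\gamma$, with $P=P(\gamma)$, the vector $P/\|P\|$ is acceptable and has an expansion in extreme vectors, and*

$$C(P/\|P\|)=1/\|P\|,\qquad\|P\|^2=\sum_i\gamma_i.$$

Consider the concave function

$$W(\gamma)=\sum_i\gamma_i-\tfrac12\|P(\gamma)\|^2,\qquad\frac{\partial W}{\partial\gamma_i}=g_i(\gamma).$$

Take an acceptable $\varphi$ with $c=C(\varphi)>0$. By (5), on $\Gamma$ we have

$$W(\gamma)\le\frac{\|P(\gamma)\|}{c}-\frac{\|P(\gamma)\|^2}{2}\le\frac1{2c^2}.$$

By Proposition 1, $W$ has a maximum point in $\Gamma$. There the derivative $g_i$ vanishes if $\gamma_i\ne0$. If $\gamma_i=0$, it is nonpositive for $i\le l$ and nonnegative for $i>l$. These are conditions (3).

Now let $\gamma$ be any solution of (3). Since $(Z_1,P)\ge1$, we have $P\ne0$. Summing the equalities $\gamma_ig_i=0$ gives $\sum\gamma_i=\|P\|^2>0$. So some $\gamma_i$ is positive, and for this index $i\le l$ and $(Z_i,P)=1$. Consequently $C(P)=1$, and division of (3) by $\|P\|$ gives (1) and (2). ∎

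**Proposition 3.** *An acceptable vector $\psi$ with an expansion in extreme vectors is optimal, and is the only optimal vector.*

Let $\psi=P(\gamma)$ be the expansion. Taking the scalar product with $\psi$ gives $1=C(\psi)\sum\gamma_i$. For any acceptable $\varphi\ne\psi$, inequality (5) therefore gives

$$C(\varphi)\le C(\psi)\,(\psi,\varphi)<C(\psi),$$

because $C(\psi)>0$ and distinct unit vectors have scalar product less than 1. ∎

Propositions 2 and 3 prove parts (a) and (b).

The degenerate case covered by this argument does occur. Take $(\pm1,0,1)/\sqrt2$ for the given pattern and $(0,\pm1,1)/\sqrt2$ for the other objects. The vector $(0,0,1)$ is acceptable with $C>0$. But $W$ is constant in the direction $(1,1,-1,-1)\in\Gamma$, so its set of maximum points is unbounded.

## 5. Equilibrium Regime

It remains to prove part (c). We write $\gamma\cdot\delta$ and $|\gamma|$ for the scalar product and norm in $\mathbb R^n$. The equilibrium equations are

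$$\varepsilon\gamma_i=f_i(g_i(\gamma)),\tag{6}$$

and the definition of $g$ gives the identity

$$\|P(\gamma)-P(\delta)\|^2=(\gamma-\delta)\cdot(g(\delta)-g(\gamma)).\tag{7}$$

**Proposition 4.** *For each $\varepsilon>0$, equations (6) have exactly one solution $\gamma^\varepsilon$. As $\varepsilon\to0$, it tends to a solution of (3).*

By Proposition 1, the function $W-\frac\varepsilon2|\gamma|^2$ has a maximum point in $\Gamma$. There $g_i=\varepsilon\gamma_i$ if $\gamma_i\ne0$, and $f_i(g_i)=0$ if $\gamma_i=0$. In both cases (6) holds.

If $\gamma$ and $\delta$ both satisfy (6), the right side of (7) is nonpositive, since each $f_i$ is nondecreasing. Hence $P(\gamma)=P(\delta)$, so $g(\gamma)=g(\delta)$, and (6) gives $\gamma=\delta$.

Now let $\gamma=\gamma^\varepsilon$, and let $\delta$ be any solution of (3). Both lie in $\Gamma$. From (3) and (6), coordinate by coordinate,

$$\gamma_ig_i(\delta)\le0,\qquad\delta_ig_i(\delta)=0,\qquad\gamma_ig_i(\gamma)=\varepsilon\gamma_i^2,\qquad\delta_ig_i(\gamma)\le\delta_if_i(g_i(\gamma))=\varepsilon\delta_i\gamma_i.$$

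Substitution in (7) yields

$$0\le\|P(\gamma^\varepsilon)-P(\delta)\|^2\le\varepsilon\,(\delta\cdot\gamma^\varepsilon-|\gamma^\varepsilon|^2).\tag{8}$$

Thus $|\gamma^\varepsilon|^2\le\delta\cdot\gamma^\varepsilon$, and in particular $|\gamma^\varepsilon|\le|\delta|$. Every limit point of this bounded family as $\varepsilon\to0$ solves (3), because $f_i(g_i)=\varepsilon\gamma_i\to0$ and $\gamma_ig_i=\varepsilon\gamma_i^2\to0$.

Any two limit points $\gamma'$ and $\gamma''$ may therefore serve as $\delta$. This gives $|\gamma'|^2\le\gamma'\cdot\gamma''$ and $|\gamma''|^2\le\gamma'\cdot\gamma''$. Adding, we obtain $\gamma'=\gamma''$, so the family converges. ∎

The theorem is proved. By part (b), the vector $P(\gamma^\varepsilon)/\|P(\gamma^\varepsilon)\|$ tends to the optimal portrait, and $(\sum\gamma_i^\varepsilon)^{-1/2}$ tends to its recognition threshold. Inequality (8) also bounds the error due to a finite $\varepsilon$: for any solution $\delta$ of (3),

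$$\Big\|P(\gamma^\varepsilon)-\frac{\varphi_0}{C(\varphi_0)}\Big\|\le\tfrac12\sqrt\varepsilon\,|\delta|.$$

## LITERATURE CITED

1. V. N. Vapnik and A. Ya. Chervonenkis, On a Class of Perceptrons, Avtomatika i Telemekhanika, 25, No. 1 (1964).
2. V. N. Vapnik and A. Ya. Lerner, Pattern Recognition by Means of Generalized Portraits, Avtomatika i Telemekhanika, 24, No. 6 (1963).
3. H. W. Kuhn and A. W. Tucker, Nonlinear Programming, Proc. Second Berkeley Symposium on Mathematical Statistics and Probability (1951).
4. W. Kager, A Short Simple Proof of Closedness of Convex Cones and Farkas' Lemma, arXiv:2208.11678 (2022).
5. D. Bartl, A Very Short Algebraic Proof of the Farkas Lemma, Math. Methods Oper. Res., 75 (2012).
6. V. N. Vapnik and A. Ya. Chervonenkis, Theory of Pattern Recognition [in Russian], Nauka (1974).
7. B. E. Boser, I. M. Guyon, and V. N. Vapnik, A Training Algorithm for Optimal Margin Classifiers, Proc. Fifth Workshop on Computational Learning Theory (1992).
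8. M. Frank and P. Wolfe, An Algorithm for Quadratic Programming, Naval Res. Logist. Quart., 3 (1956).
9. E. Blum and W. Oettli, Direct Proof of the Existence Theorem for Quadratic Programming, Operations Research, 20, No. 1 (1972).
10. J. E. Martínez-Legaz, D. Noll, and W. Sosa, Non-Polyhedral Extensions of the Frank-and-Wolfe Theorem, arXiv:1805.03451 (2018).
11. C. L. Lawson and R. J. Hanson, Solving Least Squares Problems, Prentice-Hall (1974).
12. A. Dax, An Elementary Proof of Farkas' Lemma, SIAM Review, 39, No. 3 (1997).
13. F. E. Browder, Existence and Approximation of Solutions of Nonlinear Variational Inequalities, Proc. Nat. Acad. Sci. USA, 56 (1966).
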